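# Sharp transport identification for all log-concave laws under unknown Gaussian covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A law observed through Gaussian noise of unknown covariance is only partially identified. Schubr found the $W_2$ identification modulus for densities whose potentials have Hessians between two fixed positive constants. We remove both bounds. Over all centered log-concave laws with covariance within $\zeta$ of the identity, the modulus at output discrepancy $e^{-L}$ has exact order $\zeta^{3/4}+L^{-3/4}/\log L$. This is one endpoint of a formula that holds in every $W_p$, $p<\infty$, and every fixed dimension, uniformly in the upper curvature bound $M$. The lower curvature bound does not affect the order. For $M\le L/\log^2L$, only one of the two laws needs to be smooth, which improves the covariance exponent at a smooth reference from $3/4$ to the optimal value $1$. Exact minimax rates follow, including the $W_2$ rate $(\log n)^{-3/4}/\log\log n$ for isotropic log-concave laws. The iterated logarithm arises because a steep edge makes additional frequencies recoverable by analytic continuation.

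**Keywords:** Gaussian deconvolution; log-concave density; partial identification; Wasserstein distance; analytic continuation.

**2020 Mathematics Subject Classification:** 62G07, 62G20; 62C20, 60E15.

## 1 Introduction and curvature regimes

Gaussian noise hides the high frequencies of a latent density. If its covariance is unknown, it also hides a small Gaussian component of that density. The size of both losses depends on how steep the density can be. A normal law and a uniform law on a convex body are both log-concave, but only the first has a potential with bounded Hessian. We determine the worst-case loss at every curvature bound, including no bound at all.

Let $\gamma_A$ denote $N(0,A)$, and let $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ be the operator and Frobenius norms. A function $e^{-V}$ has *curvature at least $c$* if $V-c|x|^2/2$ is convex, with the value $+\infty$ allowed. It has *curvature at most $M$* if $V$ is finite and $M|x|^2/2-V$ is convex. For $M=\infty$ the second condition is void.

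Fix $d\ge1$, $1\le p<\infty$, $S>0$ and $0\le c<1<M_0$. For $M\in[M_0,\infty]$ define

$$\mathcal F_{\zeta,M}=\{\text{centered densities on }\mathbb R^d\text{ with curvature in }[c,M]\text{ and }\|\mathrm{Cov}-I\|_{\mathrm F}\le\zeta\},$$

and let $\mathcal K_S=\{0\preceq A\preceq SI\}$. The choice $c=0$, $M=\infty$ gives the full log-concave class, denoted $\mathcal L_\zeta$. With $L=\log(1/\delta)$, put

$$\Gamma_M(\zeta)=\zeta\min\{M,1/\zeta\}^{\frac12-\frac1{2p}},$$

$$\Psi_M(\delta)=L^{-3/2}\min\Big\{M,\frac L{\log^2L}\Big\}^{\frac1{2p}}\min\Big\{M,\frac L{\log L}\Big\}^{1-\frac1p},$$

and $\Gamma_M(0)=\Psi_M(0)=0$.

**Theorem 1.1 (Identification at every curvature).** *There are positive constants $k,C,\zeta_0,\delta_0$, determined by $d,p,S,c,M_0$, with the following property. For all $M\in[M_0,\infty]$, $0\le\zeta\le\zeta_0$ and $0\le\delta\le\delta_0$, the modulus*

$$\mathfrak M=\sup\{W_p(f,g):\ f,g\in\mathcal F_{\zeta,M},\ \Sigma,\Lambda\in\mathcal K_S,\ W_1(f*\gamma_\Sigma,g*\gamma_\Lambda)\le\delta\}$$

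*satisfies*

$$k[\Gamma_M(\zeta)+\Psi_M(\delta)]\le\mathfrak M\le C[\Gamma_M(\zeta)+\Psi_M(\delta)].$$

*Each pair in the supremum also obeys*

$$W_p(f,g)\le C\big[\Gamma_M(\min\{\zeta,\|\Sigma-\Lambda\|_{\mathrm F}\})+\Psi_M(\delta)\big].\tag{1}$$

The main theorem of Schubr [17, Theorem 1.1] is the case $p=2$, $c>0$, with $M$ fixed and finite. The order is then $\zeta+L^{-3/2}$. At the opposite endpoint we obtain the following.

**Corollary 1.2 (All log-concave laws).** *Over $\mathcal L_\zeta$,*

$$\mathfrak M\asymp\zeta^{\frac{p+1}{2p}}+\frac{[\log(1/\delta)]^{-\frac{p+1}{2p}}}{\log\log(1/\delta)}.$$

For $p=2$ the covariance term is $\min\{M^{1/4}\zeta,\zeta^{3/4}\}$, and the smoothing term has three regimes.

| Upper curvature | $\Psi_M(\delta)$ for $p=2$ |
|---|---|
| $M\le L/\log^2L$ | $M^{3/4}L^{-3/2}$ |
| $L/\log^2L\le M\le L/\log L$ | $M^{1/2}L^{-5/4}(\log L)^{-1/2}$ |
| $L/\log L\le M\le\infty$ | $L^{-3/4}(\log L)^{-1}$ |

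The following heuristic explains the formula. The output determines frequencies up to $T\asymp\sqrt L$. Suppose the potential has curvature $\mu\le M$ on an interval of length $b$, so that its slope rises by $K=\mu b$. Log-concavity then permits an oscillation of frequency $T$ and relative size $\mu/T^2$, which moves the law by $\mu T^{-3}b^{1/p}$. The interval must contain a period and carry mass of order $b$, so $1/T\lesssim b\lesssim1/K$. In addition, a tail $e^{-Kx}$ makes the Fourier transform analytic in a strip, and frequencies up to order $K\log T$ become visible. This forces $K\lesssim T/\log T$. Maximizing under these constraints gives $\Psi_M$.

In the first regime the curvature bound is needed for only one law.

**Theorem 1.3 (One smooth law suffices).** *Suppose $M\le L/\log^2L$, or $\delta=0$ and $M<\infty$. Then (1) holds for all $f\in\mathcal L_\zeta$ and $g\in\mathcal F_{\zeta,M}$ with $W_1(f*\gamma_\Sigma,g*\gamma_\Lambda)\le\delta$.*

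For a fixed smooth reference, [17, Proposition 4.1] gives $W_2\lesssim\zeta^{3/4}+L^{-3/2}$ and leaves the optimal covariance exponent undecided. Linear dependence is proved there for references with a Gaussian convolution factor. Theorem 1.3 gives $\zeta+L^{-3/2}$ without that factor and without a positive lower curvature bound. The linear term cannot be improved, as the pairs $f=g*\gamma_{tI}$ of [17, Section 4] show.

**Theorem 1.4 (Minimax rates).** *Observe $n$ samples from $f*\gamma_\Sigma$ and $m\ge0$ samples from $\gamma_\Sigma$, all independent. For $r=1,2$ and large $n$,*

$$\inf_{\widehat f}\sup_{f\in\mathcal F_{\zeta,M},\,\Sigma\in\mathcal K_S}\mathbb E\,W_p(\widehat f,f)^r\asymp\big[\Gamma_M(\min\{\zeta,m^{-1/2}\})+\Psi_M(1/n)\big]^r,$$

*uniformly in $m$, $M\in[M_0,\infty]$ and $\zeta\le\zeta_0$, where $0^{-1/2}=\infty$. Suppose instead that one observes $n$ independent pairs $(X+Z_1,X+Z_2)$, where $X\sim f$, $Z_1\sim\gamma_{\Sigma_1}$ and $Z_2\sim\gamma_{\Sigma_2}$ are independent and $\Sigma_1,\Sigma_2\in\mathcal K_S$ are unknown. Then the minimax risk has order $\Psi_M(1/n)^r$.*

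In particular, the minimax $W_2$ error over isotropic log-concave laws has order $(\log n)^{-3/4}/\log\log n$. Its lower bound holds even when the noise is known to be $\gamma_{SI}$. For fixed $\zeta>0$, this rate is retained exactly when $m\gtrsim(\log n)^2(\log\log n)^{8/3}$. The constants depend on the dimension, and we make no claim about computation.

### 1.1 Relation to earlier work

The closest work is [17], which takes its inverse estimate from the known-noise paper [16]. Those inverse estimates require a law with two-sided curvature bounds. We use several ideas from [17]:

- aligning two noises through the positive and negative parts of $\Sigma-\Lambda$;
- moving covariance between signal and noise to obtain lower bounds;
- the minimum-distance estimators and the treatment of paired data.

For $p=2$, the displacement bounds of Lemma 2.1 at fixed $M$ and at $M=\infty$ are also in [17]. The inverse estimate of [16] is not used here.

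Logarithmic deconvolution rates and oscillatory alternatives are classical; see Fan [6], and Matias [12] for unknown variance. Dedecker and Michel [4] proved that the minimax $W_p$ error under moment conditions alone has order $(\log n)^{-1/2}$. Meckes and Meckes [13] compare weak and strong distances between log-concave laws. Brunel, Klusowski and Yang [3] estimate a convex body from uniform samples with Gaussian noise. These works concern other classes or other losses.

Lemma 2.3 is a weighted, approximate form of Bohr's inequality for functions with a spectral gap. Its use of a one-sided derivative bound follows Hörmander [9]. Bounding transport distance by a weighted flux is standard [1, 14]. The exponential loss of accurate digits in analytic continuation along a strip is also known; see Trefethen [18] and, for Fourier extrapolation under exponential tails, Gaillac and Gautier [8]. The decomposition by Gaussian windows in Section 4 is a fixed-time form of Eldan's localization [5]. The main new steps are the reduction of these windows to one dimension and the proof that an edge of either density extends the spectral gap of their difference.

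## 2 Analytic tools and the spectral-gap estimate

The positive constants $k,C$ may change between occurrences. They never depend on $M,\zeta,\delta$, or on the large parameter $T$ introduced below.

Let $\mathcal L$ be the set of centered log-concave densities with $I/2\preceq\mathrm{Cov}\preceq2I$. The standard bounds for isotropic log-concave densities ([10, Theorem 2], [11, Theorem 5.14]) give $\beta,r_0\in(0,1/2]$ such that

$$f(x)\le Ce^{-4\beta|x|}\ \text{ for all }x,\qquad f(x)\ge k\ \text{ for }|x|\le r_0.\tag{2}$$

We choose the constants so that (2) holds for $f\in\mathcal L$ and for its convolutions with $\gamma_A$, $\|A\|\le1$.

Marginals and convolutions of log-concave functions are log-concave. A density with curvature at least $a>0$ has covariance at most $I/a$, and its convolution with $\gamma_{tI}$ has curvature at least $a/(1+at)$ [2]. Mixtures of log-convex functions are log-convex, so convolution preserves an upper curvature bound. In particular, $f*\gamma_{sI}$ always has curvature at most $1/s$.

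If a bounded log-concave function $e^{-V}$ has curvature at most $M<\infty$, evaluating $V$ at $x-\nabla V(x)/M$ gives

$$|\nabla V|^2\le2M(V-\inf V).\tag{3}$$

We use two facts about transport. First, if a curve of laws $\mu_t$ solves the continuity equation with velocity $u_t$, then $W_p(\mu_0,\mu_1)\le\int_0^1\|u_t\|_{L^p(\mu_t)}dt$. This is [1, Theorem 8.3.1] for $p>1$, and follows from duality for $p=1$. Second, for nonnegative functions of equal mass and any point $y$, leaving the common mass in place gives

$$W_p^p(f,g)\le2^{p-1}\int|x-y|^p|f-g|\,dx.\tag{4}$$

**Lemma 2.1 (Scores and Gaussian displacement).** *Let $f=e^{-V}\in\mathcal L$ have curvature at most $M\in[1,\infty]$, and let $0\preceq A\preceq I$. If $M<\infty$, then for each fixed $q\ge1$,*

$$\int|\nabla V|^qf\le CM^{(q-1)/2},\qquad W_p(f,f*\gamma_A)\le\tfrac12\|A\|\,\|\nabla V\|_{L^p(f)}.\tag{5}$$

*In all cases, $W_p(f,f*\gamma_A)\le C\Gamma_M(\|A\|)$.*

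*Proof.* Put $j=1+V-\inf V$, so that $f=e^{1-j}\sup f$. Wherever $|\nabla V|^2\le CMj$, we have

$$|\nabla V|^qf\le C(Mj)^{(q-1)/2}|\nabla V|f\le CM^{(q-1)/2}|\nabla\sqrt f|.\tag{6}$$

By (3), this holds everywhere. The function $\sqrt f$ is unimodal on each line, so its variation there is at most twice its maximum. Hence (2) gives $\int|\nabla\sqrt f|\le C$, which proves the first bound.

The curve $f*\gamma_{tA}$ has velocity $-\frac12A\nabla\log(f*\gamma_{tA})$. By Jensen's inequality, convolution does not increase the $L^p$ norm of the score. This proves the second bound.

For arbitrary $f\in\mathcal L$, apply these estimates to $f^{(s)}=f*\gamma_{sI}$ with curvature bound $1/s$. They give $W_p(f^{(s)},f^{(2s)})\le C\Gamma_\infty(s)$. Summing over dyadic scales gives $W_p(f,f^{(s)})\le C\Gamma_\infty(s)$. With $s=\|A\|$,

$$W_p(f,f*\gamma_A)\le2W_p(f,f^{(s)})+W_p(f^{(s)},f^{(s)}*\gamma_A)\le C\Gamma_\infty(s).$$

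The smaller of this bound and the bound from (5) is $C\Gamma_M(\|A\|)$. □

**Lemma 2.2 (Flux with a remainder).** *Let $f,g$ be probability densities with $p$th moments at most $C$. Suppose $f-g=\operatorname{div}J+r$ with $J$ integrable. Let $\rho>0$ satisfy $\int(1+|x|^p)(|r|+\rho)\le\varepsilon\le1$. Then*

$$W_p^p(f,g)\le C\int\frac{|J|^p}{(f+g+\rho)^{p-1}}+C\varepsilon.$$

*Proof.* Since $\int r=0$, the functions $f+r_-+\rho$ and $g+r_++\rho$ have a common mass $Z\in[1,1+\varepsilon]$. Their difference is $\operatorname{div}J$. By (4), their normalizations are within $C\varepsilon$ of $f$ and $g$ in $W_p^p$.

The segment joining the normalizations has flux $J/Z$ and density at least $\min\{t,1-t\}(f+g+\rho)/Z$. The velocity bound completes the proof, because $\min\{t,1-t\}^{-1+1/p}$ is integrable. □

In the rest of this section and in Sections 3 and 4, $T$ is sufficiently large and

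$$\lambda=\log T,\qquad\eta=T^{-10(p+d)},\qquad\phi(x)=\eta e^{-\beta|x|}.$$

Two densities are *$T$-matched* if $|\hat f-\hat g|\le e^{-T}$ on $\{|\xi|\le T\}$. For $d'\in\{1,d\}$, a function $P$ on $\mathbb R^{d'}$ is *admissible* if it is positive, $C^2$ and log-concave, has curvature at most $T^6$, and satisfies $P\le T^2e^{-4\beta|x|}$.

For admissible $P$, (3) gives $|\nabla\log P|^2\le CT^7P^{-1/4}$. Consequently

$$(1+|\nabla\log P|^2)P\le CT^8\eta^2e^{-\beta|x|}\le\phi/2\qquad\text{on }\{P<\eta^4\}.\tag{7}$$

We say that $P$ has *effective slope at most $K$* if $|\nabla\log P|\le K$ on $\{P\ge\eta^4\}$.

**Lemma 2.3 (Weighted Bohr inequalities).** *Let $P,Q$ be admissible with effective slopes at most $K$. Suppose $1\le K\le C_0\omega/\sqrt\lambda$ and $\omega\le T^2$, where $C_0$ is fixed. Put*

$$v=P-Q,\qquad\varrho=P+Q+\phi,\qquad\|h\|_{q,\varrho}=\|h/\varrho\|_{L^q(\varrho\,dx)}.$$

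*If $|\hat v|\le e^{-\lambda^2}$ on $\{|\xi|\le\omega\}$, then:*

*(a) $v=\operatorname{div}J+r$, with $|r|\le\phi$ and $\|J\|_{p,\varrho}\le C\omega^{-1}\|v\|_{p,\varrho}$;*

*(b) $\|v\|_{\infty,\varrho}\le C(K/\omega+\eta)$;*

*(c) if $D^2v\preceq hI$ with $h\ge0$, then $\|v\|_{q,\varrho}\le C(\omega^{-2}\|h\|_{q,\varrho}+\eta)$ for $1\le q\le\infty$.*

*Proof.* By (7), $|\nabla v|\le K\varrho$ and $|\nabla\log\varrho|\le2K$. Therefore

$$\|h(\cdot+t)\|_{q,\varrho}\le e^{2K|t|}\|h\|_{q,\varrho}.\tag{8}$$

Choose a nonzero even Schwartz function $\psi_0\ge0$ with $\hat\psi_0$ supported in $\{|\xi|\le1/2\}$. For a large fixed $R$, let $\psi$ be the probability density proportional to

$$\omega^{d'}\psi_0(\omega t)\exp\Big(-\frac{\omega^2|t|^2}{R\lambda}\Big).$$

The normalizing factor is of order one. Completing the square gives

$$\int(1+\omega|t|)^2e^{4K|t|}\psi(t)\,dt\le Ce^{4RC_0^2}.\tag{9}$$

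Up to that factor, $\hat\psi$ is the convolution of $\hat\psi_0(\cdot/\omega)$ with a Gaussian law of covariance $2\omega^2I/(R\lambda)$. Thus $\int_{|\xi|>\omega}|\hat\psi|\le C\omega^{d'}T^{-R/32}$.

For $i=1,2$, put $r_i(x)=\int v(x+it)\psi(t)\,dt$. Fourier inversion gives, for $R$ large enough,

$$|r_i|\le C\omega^{d'}\big(e^{-\lambda^2}+T^{2-R/32}\big)\le\eta^5.$$

Admissibility and (9) also give $|r_i|\le CT^2e^{-4\beta|x|}$. The geometric mean of these bounds shows that $|r_i|\le\eta\phi$.

Now

$$v-r_1=\operatorname{div}J,\qquad J(x)=-\int\!\!\int_0^1t\,v(x+st)\,ds\,\psi(t)\,dt.$$

Minkowski's inequality, (8) and (9) prove (a). Taking the divergence under the integral and using $|\nabla v|\le K\varrho$ proves (b).

For (c), Taylor's formula gives

$$v(x+t)+v(x-t)-2v(x)\le|t|^2\int_{-1}^1h(x+st)\,ds.$$

Integrate this inequality against $\psi(t)$, first as written and then with $x+t$ in place of $x$. We obtain

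$$2r_1-2v\le H,\qquad v+r_2-2r_1\le H,\qquad H(x)=\int\!\!\int_{-2}^2|t|^2h(x+st)\,ds\,\psi(t)\,dt.$$

Hence $|v|\le H+3\eta\phi$. By (8) and (9), $\|H\|_{q,\varrho}\le C\omega^{-2}\|h\|_{q,\varrho}$. □

## 3 Moderate curvature and one smooth law

Put $M_T=(S+1)T^2/\lambda^2$. Up to this curvature, a smooth law passes its slope bounds to every matched log-concave law.

**Lemma 3.1 (Transfer of slopes).** *Let $f=e^{-V}\in\mathcal L$ be admissible, and let $g\in\mathcal L$ have curvature at most $M\in[1,M_T]$. Suppose $f*\gamma_A$ and $g$ are $T$-matched for some $0\preceq A\preceq I/(8M)$. With $j=1+V-\inf V$,*

$$|\nabla V|^2\le CMj\qquad\text{on }\{j\le\lambda^{3/2}\}.$$

*Moreover, $\int|\nabla V|^qf\le CM^{(q-1)/2}$ for each fixed $q\ge1$.*

*Proof.* Put $s=1/(4M)$ and $h=g*\gamma_{sI-A}$. Then $h$ has curvature at most $M$. Since $sI-A\succeq sI/2$ and $sT^2\ge k\lambda^2$, Fourier inversion gives

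$$\|f*\gamma_{sI}-h\|_\infty\le e^{-k\lambda^2}.\tag{10}$$

Fix $x$ with $j=j(x)\le\lambda^{3/2}$. By (2), $|x|\le Cj$, and $f\ge ke^{-j}$ on the convex hull of $x$ and the ball $B(0,r_0)$. This hull contains a ball of radius $r_0\sqrt s/(1+|x|)$ lying within $2\sqrt s$ of $x$. Thus $f*\gamma_{sI}(x)\ge ke^{-j}j^{-d}$, and (10) gives $h(x)\ge e^{-Cj}$.

Write $h=e^{-W}$. The curvature bound and (3) give $W(x+z)\le2W(x)-\inf W+M|z|^2$. Hence, for a fixed $C_1$,

$$h(x+z)\ge\exp(-C_1j-M|z|^2).$$

Suppose $|\nabla V(x)|^2>RMj$. Choose $\theta=a\nabla V(x)$ with $0<a<1$ and $|\theta|^2=RMj$. Writing $f=f^{1-a}f^a$ and using the tangent plane of $V$ gives $f(x+z)\le Ce^{-\theta\cdot z}$. Therefore

$$f*\gamma_{sI}(x+s\theta)\le Ce^{-Rj/8},\qquad h(x+s\theta)\ge e^{-C_1j-Rj/16}.$$

For a large fixed $R$, the difference is at least $e^{-C\lambda^{3/2}}$. This contradicts (10) and proves the pointwise bound.

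For the moment bound, use (6) on $\{j\le\lambda^{3/2}\}$. On the complement, (3) gives $|\nabla V|^qf\le CT^{3q}e^{-\lambda^{3/2}/4}\sqrt f$, whose integral is bounded. □

**Proposition 3.2 (Inverse estimate at moderate curvature).** *Let $f,g\in\mathcal L$ be admissible and $T$-matched. If $g$ has curvature at most $M\in[1,M_T]$, then*

$$W_p(f,g)\le CT^{-3}M^{1-1/(2p)}.$$

*Proof.* Write $f=e^{-V}$ and $g=e^{-W}$. By Lemma 3.1 with $A=0$ and by (3), both effective slopes are at most $C\sqrt{M\lambda}\le CT/\sqrt\lambda$. So Lemma 2.3 applies with $\omega=T$.

Convexity of $V$ and $W$ gives $D^2(f-g)\preceq hI$ for $h=|\nabla V|^2f+(\Delta W)g$. Also $\int(\Delta W)g=\int|\nabla W|^2g$. Lemmas 2.1 and 3.1 now yield

$$\|h\|_{p,\varrho}^p\le C\int|\nabla V|^{2p}f+CM^{p-1}\int(\Delta W)g\le CM^{p-1/2}.$$

Apply parts (c) and (a) of Lemma 2.3, and then Lemma 2.2 with $\rho=\phi$. The remainder is $O(\eta)$, which is smaller than $T^{-3p}$. □

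## 4 Steep edges and extension of the spectral gap

Throughout this section, $f,g\in\mathcal L$ are admissible and $T$-matched. Both have curvature at most $M$, where

$$T^2/\lambda^2\le M\le T^2\lambda^2.$$

Put

$$\epsilon=\frac1{8p+10},\qquad w=T^{-1+\epsilon},\qquad N=(wT)^2=T^{2\epsilon}.$$

Let $\chi_i$ be the density of $N(0,w^2I)$ in dimension $i$, and write $f^w=f*\chi_d$. Choose a measurable unit vector field $\nu$ with $\nu\cdot\nabla f^w=|\nabla f^w|$.

For each $y$, use the coordinates $x=y+t\nu(y)+z$ with $z\perp\nu(y)$. Define

$$f_y(t)=\int_{\nu(y)^\perp}f(y+t\nu(y)+z)\chi_{d-1}(z)\,dz,\qquad\tilde f(x)=\int f_y(t)\chi_d(x-y)\,dy.$$

Define $g_y$ and $\tilde g$ with the same field $\nu$. When $d=1$, the variable $z$ is absent.

The profiles $f_y,g_y$ are $C^2$ and log-concave, with curvature at most $M$. By (2),

$$f_y(t)+g_y(t)\le C\min\{1,e^{-4\beta(|y|-|t|)}\}.\tag{11}$$

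Since $\int f_y\chi_1=f^w(y)$, and likewise for $g$, the functions $\tilde f,\tilde g$ are probability densities. Their $p$th moments are bounded by (11).

**Lemma 4.1 (Reduction to one dimension).**

$$W_p^p(f,\tilde f)+W_p^p(g,\tilde g)\le C\lambda^pT^{-p-9/8}.$$

*Proof.* We first show that smoothing loses little total variation. Let $h$ be $f$ or $g$, let $s=\sqrt w$, and let $Z$ be standard Gaussian. Log-concavity and (2) give

$$h^w((1-s)x)=\mathbb E\,h\big((1-s)x+s\cdot sZ\big)\ge h(x)^{1-s}\,\mathbb E\big[h(sZ)^s\big]\ge(1-Cs)h(x).$$

Both ends have bounded convex superlevel sets, and perimeter is monotone under inclusion of convex sets. The coarea formula therefore gives

$$(1-Cs)\|\nabla h\|_1\le(1-s)^{1-d}\|\nabla h^w\|_1.$$

Since $\|\nabla h\|_1\le C$ by Lemma 2.1, we conclude that $\|\nabla h\|_1-\|\nabla h^w\|_1\le C\sqrt w$.

Matching gives $\|\nabla f^w-\nabla g^w\|_\infty\le CT^{d+1}(e^{-T}+e^{-N/4})$. Each gradient is also at most $Cw^{-1}e^{-4\beta|y|}$. Splitting the integral at $|y|=T$ shows that $\|\nabla f^w-\nabla g^w\|_1\le w$. Thus, for both choices of $h$,

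$$\iint\big(|\nabla h(x)|-\nu(y)\cdot\nabla h(x)\big)\chi_d(x-y)\,dx\,dy=\|\nabla h\|_1-\int\nu\cdot\nabla h^w\le C\sqrt w.$$

Let $\Pi_y$ be the projection onto $\nu(y)^\perp$. Every vector $u$ satisfies $|\Pi_yu|^2\le2|u|(|u|-\nu(y)\cdot u)$. By Cauchy–Schwarz,

$$\iint|\Pi_y\nabla h(x)|\,\chi_d(x-y)\,dx\,dy\le Cw^{1/4}.$$

The Gaussian $L^1$ Poincaré inequality [15] states that $\mathbb E|F(Z)-\mathbb EF(Z)|\le C\,\mathbb E|\nabla F(Z)|$. Applied in the variable $z$, it gives

$$\iint|h(x)-h_y(t)|\,\chi_d(x-y)\,dx\,dy\le Cw^{5/4}.$$

For each $y$, the functions $h(x)\chi_d(x-y)$ and $h_y(t)\chi_d(x-y)$ have equal mass. Apply (4) with center $y$ and integrate the resulting couplings over $y$. Splitting at $|x-y|=\lambda w$, and using (11) on the outer part, gives

$$W_p^p(h,\tilde h)\le C(\lambda w)^pw^{5/4}+Ce^{-\lambda^2/4}.$$

The choice of $\epsilon$ makes $w^{p+5/4}=T^{-p-9/8}$. □

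Now fix $y$, and put $P=f_y\chi_1$, $Q=g_y\chi_1$ and $v=P-Q$. The functions $P,Q$ are admissible, with curvature in $[w^{-2},2M]$. The sets $\{P\ge\eta^4\}$ and $\{Q\ge\eta^4\}$ lie in $[-\lambda w,\lambda w]$.

Let $K$ be the smallest number that is at least $T/\lambda$ and bounds both effective slopes. By (3), $K\le C\sqrt{M\lambda}$, so

$$T/\lambda\le K\le T\lambda^2.$$

**Lemma 4.2 (An edge extends the gap).** *Uniformly in $y$,*

$$|\hat v(\xi)|\le e^{-\lambda^2}\qquad\text{for }|\xi|\le\omega:=\frac{\epsilon K\lambda}{4\pi}.$$

*Proof.* For $s\in\mathbb C$,

$$\int e^{st}v(t)\,dt=\int e^{s\,\nu(y)\cdot(x-y)}\chi_d(x-y)(f-g)(x)\,dx.$$

The Fourier transform of the test function on the right has modulus

$$\exp\Big(\tfrac12w^2\big[(\operatorname{Re}s)^2-|\xi-(\operatorname{Im}s)\nu(y)|^2\big]\Big).$$

Let $|s|\le T/4$. This modulus is at most $e^{N/32}$ everywhere, and at most $e^{-w^2|\xi|^2/4}$ for $|\xi|\ge T$. Matching and Parseval's formula give

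$$\Big|\int e^{st}v(t)\,dt\Big|\le e^{-N/10}\qquad(|s|\le T/4).\tag{12}$$

If $K=T/\lambda$, then $\omega\le T/4$ and the lemma follows.

Otherwise the slope $K$ is attained. After exchanging $P,Q$ and reflecting if necessary, there is $t_0$ with

$$|t_0|\le\lambda w,\qquad P(t_0)\ge\eta^4,\qquad(\log P)'(t_0)=-K.$$

Define the entire functions

$$F(s)=\int e^{s(t-t_0)}P(t)\,dt,\qquad G(s)=\int e^{s(t-t_0)}Q(t)\,dt.$$

On $|s|\le T/4$ we have $|st_0|\le\lambda\sqrt N/4$, so (12) gives $|F-G|\le e^{-N/20}$ there.

Put $B=\eta^{-5}$. We claim that

$$1/B\le F(\theta)\le B\qquad(-1/w\le\theta\le K/2).\tag{13}$$

For $\theta\ge0$, the upper bound follows from $P(t)\le P(t_0)e^{-K(t-t_0)}$ on $t\ge t_0$ and from $\int P\le C$. For $\theta<0$, the bound $P\le C\chi_1$ gives $F(\theta)\le Ce^\lambda$. For the lower bound, the slope and curvature bounds make the integrand at least $\eta^4/2$ on $|t-t_0|\le T^{-2}$.

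We have no slope information on the tail of $Q$, so we next transfer (13) to $G$. Let $\theta_1$ be the largest number in $[0,K/2]$ such that $G\le B^4$ on $[-1/w,\theta_1]$. The estimate on the disc shows that

$$\theta_1\ge\min\{K/2,T/4\}\ge T/(2\lambda).$$

The strip $-1/w\le\operatorname{Re}s\le\theta_1$ has width $\ell\in[T/(2\lambda),T\lambda^2]$. By positivity of $P$ and $Q$, we have $|F-G|\le2B^4$ throughout it. The boundary segment

$$\mathcal I=\{-1/w+i\xi:\ |\xi|\le T/(8\lambda)\}$$

lies in the disc $|s|\le T/4$.

Let $s$ lie in the strip at distance $a$ from its left side. Seen from $s$, harmonic measure on that side has density

$$\frac1{2\ell}\cdot\frac{\sin(\pi a/\ell)}{\cosh(\pi(\operatorname{Im}s-\xi)/\ell)-\cos(\pi a/\ell)}.$$

If $s$ is at least $1/w$ from both sides, the harmonic measure of $\mathcal I$ is therefore at least

$$\frac{kT}{\lambda w\ell^2}e^{-\pi|\operatorname{Im}s|/\ell}\ge k\lambda^{-5}T^{-\epsilon}e^{-\pi|\operatorname{Im}s|/\ell}.$$

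The function $\log|F-G|$ is subharmonic and bounded above in the strip, so it is at most the Poisson integral of its boundary bounds. For such $s$ with $|\operatorname{Im}s|\le\epsilon\ell\lambda/(2\pi)$, this gives

$$\log|F(s)-G(s)|\le C\lambda-k\lambda^{-5}T^{\epsilon/2}\le-\lambda^2.\tag{14}$$

By (13) and (14), $G$ lies in $[1/(2B),2B]$ at the points $\theta_1-1/w$ and $\theta_1-2/w$. Furthermore, $(\log G)''$ is the variance of an exponential tilt of $Q$. That tilt has curvature at least $w^{-2}$, so $(\log G)''\le w^2$. Taking a second difference,

$$G(\theta_1)\le e\,\frac{G(\theta_1-1/w)^2}{G(\theta_1-2/w)}\le8eB^3<B^4.$$

Maximality now forces $\theta_1=K/2$. Hence $\ell\ge K/2$, and (14) on the imaginary axis proves the lemma. □

**Proposition 4.3 (Inverse estimate at large curvature).** *With $\mu=\min\{M,T^2/\lambda\}$,*

$$W_p^p(f,g)\le CT^{-3p}\mu^{p-1}\,T/\lambda.$$

*Proof.* For each $y$, apply Lemma 2.3 in dimension one with the value of $\omega$ from Lemma 4.2. Note that $\omega\asymp K\lambda$ and $kT\le\omega\le T^2$.

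*Pointwise bound.* By (7), $v''\le P'^2/P+2MQ\le(K^2+2M)\varrho$. Parts (b) and (c) of Lemma 2.3, together with $M\ge T^2/\lambda^2$, give

$$\|v\|_{\infty,\varrho}\le C\min\Big\{\frac K\omega,\frac{K^2+M}{\omega^2}\Big\}+C\eta\le\frac{C\mu}{T^2}.\tag{15}$$

*Integral bound.* Put $\chi=\chi_1$ and $\tau(y)=\int(|f_y'|+|g_y'|)\chi$. Then

$$\int\tau(y)\,dy\le\|\nabla f\|_1+\|\nabla g\|_1\le C.\tag{16}$$

Write $a=f_y$. Log-concavity gives $|a''|\le2a'^2/a-a''$. Integrating by parts,

$$\int\big(|a''|\chi+2|a'\chi'|\big)\le\int\big(2a'^2\chi/a+3|a'\chi'|\big).$$

On $\{P\ge\eta^4\}$ we have $|\chi'/\chi|\le\lambda/w\le K$ and $|a'/a|\le2K$. There the last integrand is at most $CK|a'|\chi$. On the complement it is at most $C(P'^2/P+T^4t^2P)\le C\phi$, by (7) and admissibility. The same bounds hold for $g_y$.

Splitting at $|t|=\lambda w$ also gives

$$\int|f_y-g_y|\,|\chi''|\le2\lambda^2w^{-2}\|v\|_1+C\eta.$$

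By the product rule, these estimates imply

$$\|v''\|_1\le CK\tau(y)+2\lambda^2w^{-2}\|v\|_1+C\eta.$$

Apply Lemma 2.3(c) with $q=1$ and $h=|v''|$. Since $\lambda^2/(w\omega)^2\le C\lambda^2/N\to0$, the term containing $\|v\|_1$ can be absorbed on the left. Thus

$$\|v\|_1\le CK\omega^{-2}\tau(y)+C\eta\le C\Big(\frac{\tau(y)}{T\lambda}+\eta\Big).\tag{17}$$

*Assembly.* We have $\|v\|_{p,\varrho}^p\le\|v\|_{\infty,\varrho}^{p-1}\|v\|_1$. By Lemma 2.3(a), (15) and (17), we can write $v=J_y'+r_y$ with $|r_y|\le\phi$ and

$$\int|J_y|^p\varrho^{1-p}\le CT^{-p}\Big(\frac\mu{T^2}\Big)^{p-1}\Big(\frac{\tau(y)}{T\lambda}+\eta\Big).\tag{18}$$

The slope $K$ and the explicit formula for $J_y$ are measurable in $y$. Define

$$J(x)=\int_{|y|\le T}J_y(t)\chi_{d-1}(z)\nu(y)\,dy,\qquad\rho(x)=\int_{|y|\le T}\phi(t)\chi_{d-1}(z)\,dy.$$

Then $\tilde f-\tilde g=\operatorname{div}J+r$, where $r$ collects the remainders $r_y$ and the windows with $|y|>T$. By (11),

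$$\int(1+|x|^p)(|r|+\rho)\le CT^{p+d}\eta.$$

The function $(u,b)\mapsto|u|^pb^{1-p}$ is convex and homogeneous of degree one, hence subadditive. So $\int|J|^p(\tilde f+\tilde g+\rho)^{1-p}$ is at most the integral of (18) over $|y|\le T$. Lemma 2.2 and (16) give

$$W_p^p(\tilde f,\tilde g)\le CT^{-3p}\mu^{p-1}T/\lambda+CT^{p+d}\eta.$$

Finally, $T^{-3p}\mu^{p-1}T/\lambda\ge T^{-p-1}\lambda^{1-2p}$. This dominates both $T^{p+d}\eta$ and the error in Lemma 4.1. □

## 5 Pairwise identification at every curvature

The function $\Gamma_M$ is increasing and concave, and vanishes at zero. It is therefore subadditive and satisfies $\Gamma_M(at)\le(1+a)\Gamma_M(t)$ for $a\ge0$. Also $\Gamma_M(t)\le\sqrt t$ for $t\le1$. We have $\Psi_M(\delta)\ge L^{-3/2}$, and multiplying $L$ by a constant changes $\Psi_M$ by at most a constant factor.

*Proof of Theorem 1.1: upper bound.* It suffices to treat $\delta>0$, since we may then let $\delta\downarrow0$. Put $D=\Sigma-\Lambda$. For an optimal $W_1$ coupling $(Y,Y')$ of the outputs,

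$$\mathbb E\|YY^{\mathsf T}-Y'Y'^{\mathsf T}\|_{\mathrm F}\le\big(\mathbb E|Y-Y'|\big)^{1/2}\big(\mathbb E(|Y|+|Y'|)^3\big)^{1/2}\le C\sqrt\delta.\tag{19}$$

Hence $\|D\|_{\mathrm F}\le2\zeta+C\sqrt\delta$, and

$$\Gamma_M(\|D\|_{\mathrm F})\le C\big[\Gamma_M(\min\{\zeta,\|D\|_{\mathrm F}\})+\Psi_M(\delta)\big].\tag{20}$$

Take $T=\sqrt{L/S}$. Replace $f,g$ by their convolutions with $\gamma_{T^{-6}I}$. This costs $CT^{-3}\le C\Psi_M(\delta)$ in $W_p$. It preserves the output bound and the upper curvature bounds, and makes both densities admissible.

Following [17], write $D=D_+-D_-$ for the spectral decomposition, and put

$$f_1=f*\gamma_{D_+},\qquad g_1=g*\gamma_{D_-}.$$

These laws belong to $\mathcal L$ when $\zeta_0,\delta_0$ are small. The matrix $H=\Sigma-D_+=\Lambda-D_-$ satisfies $H\preceq SI$. The difference of the output Fourier transforms equals $(\hat f_1-\hat g_1)e^{-\xi^{\mathsf T}H\xi/2}$ and has modulus at most $\delta|\xi|$. Therefore

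$$|\hat f_1-\hat g_1|\le Te^{-L/2}\le e^{-T}\qquad(|\xi|\le T),$$

so $f_1,g_1$ are $T$-matched.

We claim that $W_p(f_1,g_1)\le C\Psi_M(\delta)$. For $M\le M_T$ this is Proposition 3.2. For $M_T<M\le T^2\lambda^2$ it is Proposition 4.3. For larger $M$, convolve both laws with $\gamma_{(T\lambda)^{-2}I}$ and apply Proposition 4.3 with curvature bound $T^2\lambda^2$. By Lemma 2.1, the added cost is $C(T\lambda)^{-1-1/p}$. This is at most a constant times $T^{-1-1/p}/\lambda\asymp\Psi_M(\delta)$, which proves the claim.

Lemma 2.1 also gives $W_p(f,f_1)+W_p(g,g_1)\le C\Gamma_M(\|D\|_{\mathrm F})$. Together with (20), this proves (1). □

*Proof of Theorem 1.3.* The hypothesis implies $M\le M_T$, and Proposition 3.2 needs the curvature bound only for $g_1$. In the preceding proof it therefore remains to show that $W_p(f,f_1)\le C\Gamma_M(\|D_+\|)$.

If $\|D_+\|\le1/(8M)$, apply Lemma 3.1 to $f$ and $g_1$ with $A=D_+$, and then use the second inequality in (5). Otherwise $\Gamma_\infty(\|D_+\|)\le3\Gamma_M(\|D_+\|)$, and Lemma 2.1 with no curvature bound suffices. □

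The lower bounds come from one family of densities with a rounded edge.

**Proposition 5.1 (Matching alternatives).** *Fix $0<s\le S$. The following hold for small $\delta,\zeta>0$, uniformly in $M\in[M_0,\infty]$.*

*(i) There are smooth $f,g\in\mathcal F_{0,M}$ with $W_p(f,g)\ge k\Psi_M(\delta)$ whose convolutions with $\gamma_{sI}$ are within $\delta$ in both $W_1$ and total variation.*

*(ii) There is a smooth $f\in\mathcal F_{0,M}$ such that $g=f*\gamma_{\zeta e_1e_1^{\mathsf T}}$ belongs to $\mathcal F_{\zeta,M}$ and $W_p(f,g)\ge k\Gamma_M(\zeta)$.*

*Proof.* It suffices to work on the line and then append independent standard Gaussian coordinates.

Suppose the distribution functions of positive densities $f,g$ differ by at least $\Delta$ on a set $\mathcal A$. The monotone transport map then moves every point of $\mathcal A$ by at least $\Delta/\|g\|_\infty$. Thus

$$W_p^p(f,g)\ge\Big(\frac\Delta{\|g\|_\infty}\Big)^p\int_{\mathcal A}f.\tag{21}$$

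*The base density.* Fix $c'\in(c,1)$ and put $\alpha=(1-1/M_0)/2$. Let $1\le K\le1/b$ and $\mu=K/b\le M$. Let $f_0$ be the density proportional to $e^{-V_0}$, where

$$V_0(x)=\tfrac12(x+x_0)^2+\alpha K\big(x+\sqrt{x^2+b^2}\big).$$

Then

$$V_0''=1+\alpha\mu\sigma,\qquad\sigma(x)=(1+x^2/b^2)^{-3/2},\qquad1+2\alpha\mu\le M.$$

The second term of $V_0$ is nonnegative, and is at most $1/(2|x|)$ for $x<0$. So the variance $\varsigma^2$ of $f_0$ tends to one as $x_0\to\infty$, uniformly in $K,b$. Fix $x_0\ge1$ so that $\varsigma^2\ge c'$. Since $V_0''\ge1$, we also have $\varsigma^2\le1$.

At the end we apply the affine map that standardizes $f_0$. It sends curvature in $[1,M]$ to curvature in $[c',M]$, and changes distances by a bounded factor. Before standardization,

$$ke^{-x^2-2K|x|}\le f_0(x)\le Ce^{-(x+x_0)^2/2}.\tag{22}$$

*Part (i).* In this part put

$$T=\sqrt L,\qquad K=\min\{\sqrt M,T/\log L\},\qquad\mu=\min\{M,L/\log L\},\qquad b=K/\mu.$$

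Then $1\le K\le1/b\le T$ and $\Psi_M(\delta)=\mu T^{-3}b^{1/p}$.

Choose a real even Schwartz function $E_1$ with $E_1(0)=1$ and $\hat E_1$ supported in $[-1,1]$. Define $E_2$ by $\hat E_2(\xi)=e^{-\cosh(\xi/3)}$. It is real and even, and $E_2(0)>0$. Shifting the inversion integral to $\operatorname{Im}\xi=\pm3$ gives $|E_2^{(j)}(x)|\le C_je^{-3|x|}$, because $\cos1>0$.

For a large fixed $R\ge36$ and a small fixed $\varepsilon>0$, put $\Omega=RT$ and

$$E(x)=E_1(x/b)E_2(Kx)e^{-2x^2},\qquad H(x)=\varepsilon\mu\Omega^{-5}E(x)\cos(\Omega x),\qquad u=H'''.$$

The moments of $u$ of orders $0,1,2$ vanish. The product rule gives, for $j=0,1,2$,

$$|u^{(j)}(x)|\le C\varepsilon\mu\Omega^{j-2}\sigma(x)e^{-3K|x|-3x^2/2}.$$

We have $|V_0'|\le C\Omega(1+|x|)$ and $V_0''\le2\Omega^2$. With (22), these imply

$$|(u/f_0)^{(j)}|\le C\varepsilon\mu\Omega^{j-2}\sigma\qquad(j=0,1,2).$$

The constants here do not depend on $R$. Since $\mu\le\Omega^2$, a small $\varepsilon$ gives $|u/f_0|\le1/2$ and $|(\log(1+u/f_0))''|\le\alpha\mu\sigma$. Thus $f_0+u$ is a density with curvature in $[1,M]$, and it has the same mean and variance as $f_0$.

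We next bound the distance between the outputs. The Fourier transforms of the three factors of $E$ have bounded $L^1$ norms. Their masses outside $[-\Omega/6,\Omega/6]$ are at most

$$0,\qquad C\exp\Big(-\tfrac12\cosh\frac\Omega{18K}\Big)\le Ce^{-L^2/4},\qquad Ce^{-\Omega^2/288},$$

respectively. The middle bound is where $K\le T/\log L$ is used. For large $L$, it follows that $\int_{|\xi|>\Omega/2}|\hat E|\le Ce^{-k\Omega^2}$. Hence $\int_{|\xi|<\Omega/2}|\hat u|\le Ce^{-k\Omega^2}$.

Since $|\hat u|\le2$, Fourier inversion gives $\|u*\gamma_{\varsigma^2s}\|_\infty\le Ce^{-k\Omega^2}$. We also have $|u*\gamma_{\varsigma^2s}|\le Ce^{-|x|}$. The geometric mean of these bounds gives

$$\int(1+|x|)\,|u*\gamma_{\varsigma^2s}|\,dx\le Ce^{-kR^2L}.$$

For large $R$, both output distances are therefore at most $\delta$ after standardization.

The latent distribution functions differ by

$$H''=\varepsilon\mu\Omega^{-5}\big(-\Omega^2E\cos\Omega x-2\Omega E'\sin\Omega x+E''\cos\Omega x\big).$$

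On an interval $|x|\le kb$ we have $E\ge k$, $|E'|\le CT$ and $|E''|\le CT^2$. On at least half of this interval, $|\cos\Omega x|\ge1/2$. For large $R$, it follows that $|H''|\ge k\varepsilon\mu\Omega^{-3}$ on that half. Now (21) and (22) give $W_p(f_0,f_0+u)\ge k\mu T^{-3}b^{1/p}$.

*Part (ii).* Take $\mu=\min\{M,1/\zeta\}$, $K=1/b=\sqrt\mu$ and $t=\varsigma^2\zeta\le b^2$. After standardization, $f_0*\gamma_t$ has variance $1+\zeta$ and curvature in $[c'/(1+c'\zeta),M]$. This interval lies in $[c,M]$ for small $\zeta$.

From the formula for $V_0$ and (22), we have $f_0'\le C$ everywhere, $f_0'\le0$ on $[-x_0,\infty)$, and $f_0'\le-kK$ on $[0,2b]$. Let $Z$ be standard Gaussian. For $x\in[0,b]$, $0<t'\le t$ and small $\zeta$,

$$(f_0*\gamma_{t'})'(x)\le-kK\Pr(0\le Z\le1)+C\Pr(\sqrt{t'}Z<-x_0)\le-kK.$$

By the heat equation, the distribution functions of $f_0*\gamma_t$ and $f_0$ differ by $\frac12\int_0^t(f_0*\gamma_{t'})'\,dt'$. On $[0,b]$ this has modulus at least $kKt$. By (21),

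$$W_p(f_0,f_0*\gamma_t)\ge kKtb^{1/p}\ge k\Gamma_M(\zeta).\qquad□$$

*Proof of Theorem 1.1: lower bound.* Part (i), with common noise $SI$, gives $\mathfrak M\ge k\Psi_M(\delta)$. The pair in part (ii) has identical outputs under the noise covariances $SI$ and $SI-\zeta e_1e_1^{\mathsf T}$, so $\mathfrak M\ge k\Gamma_M(\zeta)$. Averaging the two bounds completes the proof. Corollary 1.2 is the case $c=0$, $M=\infty$. □

## 6 Statistical consequences

The estimators below are those of [17, Sections 5 and 6], analyzed with the modulus of Theorem 1.1.

*Proof of Theorem 1.4.* Let $Q_n$ be the empirical law of the primary sample, and put $\epsilon_n=n^{-1/(8d+8)}$. The outputs have uniformly bounded moments of each order, so [7, Theorem 1] gives $\mathbb EW_1(Q_n,f*\gamma_\Sigma)\le C\epsilon_n^2$. The event

$$\mathcal A_n=\{W_1(Q_n,f*\gamma_\Sigma)\le\epsilon_n\}$$

therefore fails with probability at most $C\epsilon_n$. For $m\ge1$, let $\widehat\Sigma$ be the empirical second-moment matrix of the noise sample. Then $\mathbb E\|\widehat\Sigma-\Sigma\|_{\mathrm F}^2\le C/m$. For $m=0$, set $\widehat\Sigma=0$.

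Fix a countable family $(f_i,\Sigma_i)$ that is dense in $\mathcal F_{\zeta,M}\times\mathcal K_S$ for $W_p$ and the Frobenius norm. Call $i$ eligible if $W_1(f_i*\gamma_{\Sigma_i},Q_n)<2\epsilon_n$. Choose the first eligible index that minimizes $\|\Sigma_i-\widehat\Sigma\|_{\mathrm F}$ over eligible indices to within $\epsilon_n$, and return $\widehat f=f_i$. Return $\gamma_I$ if no index is eligible. This rule is measurable.

On $\mathcal A_n$, every candidate sufficiently close to the true parameter is eligible. The chosen output is thus within $3\epsilon_n$ of the true output, and

$$\|\Sigma_i-\Sigma\|_{\mathrm F}\le2\|\widehat\Sigma-\Sigma\|_{\mathrm F}+\epsilon_n.$$

By (1), on this event,

$$W_p(\widehat f,f)\le C\big[\Gamma_M(\min\{\zeta,\|\widehat\Sigma-\Sigma\|_{\mathrm F}\})+\Psi_M(1/n)\big].$$

The first term is at most $\Gamma_M(\zeta)$. For $m\ge1$ it is also at most

$$\big(1+\sqrt m\,\|\widehat\Sigma-\Sigma\|_{\mathrm F}\big)\Gamma_M(m^{-1/2}),$$

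and the random factor has bounded second moment. The class has bounded $W_p$ diameter by (2), so the complement of $\mathcal A_n$ contributes $O(\epsilon_n)$. This proves the upper bound.

For the lower bound, recall that two parameters whose data laws are within $1/2$ in total variation force a risk of at least $kW_p(f,g)^r$. Proposition 5.1(i) with $\delta=1/(2n)$ and common noise $SI$ gives the lower bound $k\Psi_M(1/n)^r$.

Next use Proposition 5.1(ii) with $t=k\min\{\zeta,m^{-1/2}\}$ in place of $\zeta$, and noise covariances $SI$ and $SI-te_1e_1^{\mathsf T}$. The primary samples have the same law. The noise samples have Kullback–Leibler divergence at most $Cmt^2$. For small $k$, Pinsker's inequality gives a lower bound of order $\Gamma_M(\min\{\zeta,m^{-1/2}\})^r$.

For paired data, $\Sigma_1$ is the first diagonal block of the joint covariance minus the off-diagonal block. If two joint laws are within $\delta$ in $W_1$, then (19) in dimension $2d$ shows that their first noise covariances differ by at most $C\sqrt\delta$. Applying (1) to the first marginals gives $W_p(f,g)\le C\Psi_M(\delta)$. The upper bound follows as above, by choosing the first eligible candidate for the joint law in dimension $2d$.

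For the paired lower bound, take $\Sigma_1=\Sigma_2=SI$. The average of a pair has law $f*\gamma_{SI/2}$. The difference is independent of the average, and its law does not depend on $f$. Proposition 5.1(i) with $s=S/2$ and $\delta=1/(2n)$ completes the proof. □
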